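# The Cost of Level-set Approximation from Pass/Fail Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the cost of approximating the zero level-set of an $\alpha$-Hölder function $f$ on $[0,1]^d$ when evaluations report only a sign. The only geometric assumption is that $\{|f|\le a\}$ has volume $O(a)$, so the level-set may be singular and may have many components. If an evaluation of cost $M$ has accuracy $M^{-\beta}$, the optimal cost of error $\varepsilon$ is $\varepsilon^{-1/\beta-\gamma}$. Here $\gamma=\max\{d/\alpha,\,1+(d-2)/\alpha\}$ for deterministic algorithms and $\gamma=\max\{1,\,(d-1)/\alpha\}$ for randomised ones. Thus no deterministic method based on signs improves on a uniform grid of function values. With randomisation, signs are as good as adaptively sampled values precisely when $\alpha\le d-1$.

## 1 Introduction

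This paper concerns the approximation of
$$\mathcal L_0=\{x\in D: f(x)=0\},\qquad D=[0,1]^d,$$
from inexact point evaluations. Croci, Haji-Ali and Powell [5] refine a grid wherever a local approximation of $|f|$ is small. In the setting of their experiments ($p=\infty$ in their notation), this lowers the cost from $\varepsilon^{-1/\beta-d/\alpha}$ to $\varepsilon^{-1/\beta-(d-1)/\alpha}$. Their error is the volume on which the sign of $f$ is predicted wrongly. The target and the error therefore depend only on the sign of $f$, whilst the refinement is driven by its magnitude. We ask how much the magnitude is worth.

The question arises whenever a simulation returns a verdict, such as whether a structure collapses, without a distance to failure. The optimal cost turns out to be $\varepsilon^{-1/\beta-\gamma}$, with the following exponents.

| Information and sampling | $\gamma$ |
|---|---|
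| values, adaptive [5] | $(d-1)/\alpha$ |
| signs, adaptive and randomised | $\max\{1,\ (d-1)/\alpha\}$ |
| signs, adaptive and deterministic | $\max\{d/\alpha,\ 1+(d-2)/\alpha\}$ |
| signs, non-adaptive | $1+(d-1)/\alpha$ |

Our contributions are:

- an optimal deterministic algorithm, which needs only two rounds of evaluations;
- an optimal randomised algorithm, with no logarithmic loss even at the transition $\alpha=d-1$, which includes the three-dimensional setting of [5];
- matching lower bounds, in which a failure region hides near a fractal of dimension $d-\alpha$ if $\alpha<2$, and in a broken tube of codimension two if $\alpha\ge2$.

The nearest earlier work is on active learning. If the boundary is known to be the graph of one Hölder function, bisection along lines gives the exponent $(d-1)/\alpha$ up to logarithms [11, 3, 14]. The non-adaptive exponent for such graphs is classical [12]. More general boundaries are treated in [4, 6], under hypotheses that exclude cusps or small components, and without using higher smoothness of the boundary. Function classes like ours appear in [15, 13], but there the mean of a label reveals the magnitude of $f$. Exact values are studied in [1]. We know of no earlier sharp bounds for sign evaluations on our class.

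Section 2 states the assumptions and the two algorithms. Section 3 bounds their work and error, proves the lower bounds, and collects the results in Theorem 3.13. Section 4 concludes.

## 2 Problem Setup and Algorithm Overview

Let $d\ge2$, $\alpha>1$ and $k=\lceil\alpha\rceil-1$, and let $\mu$ be Lebesgue measure. The $C^\alpha$ norm is the largest of the suprema of the derivatives of order at most $k$ and the $(\alpha-k)$-Hölder constants of those of order $k$. We set $\operatorname{sgn}0=-1$ and $\chi_f=\operatorname{sgn}f$.

**Assumption 2.1.** The function $f$ belongs to the class $\mathcal F$ defined by
$$\|f\|_{C^\alpha(D)}\le K,\qquad \mu(|f|\le a)\le\rho a\quad\text{for all }a>0 .$$

**Assumption 2.2.** Fix $p\in(1,\infty)$ and $\beta,\sigma>0$. An evaluation at $x$ with a chosen cost $M\ge1$ returns only the label $\operatorname{sgn}\tilde f$. Conditionally on the past, the unobserved number $\tilde f$ satisfies
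$$\mathbb E\big[|\tilde f-f(x)|^p\big]^{1/p}\le\sigma M^{-\beta}.$$
We also allow exact signs at unit cost, for which $\sigma=0$ and $1/\beta=0$.

**Remark 2.3.** The volume bound is Assumption 2.4 of [5], and the Hölder bound gives their interpolation rate $\alpha$ in every $L^p$ norm. Assumption 2.2 is a conditional form of their Assumption 2.1. It covers both deterministic solvers and independent Monte Carlo runs.

An algorithm returns $\hat\chi:D\to\{\pm1\}$. Its error is $\mu(\hat\chi\ne\chi_f)$, and its work is the sum of its evaluation costs. Let $\mathrm{comp}^{\rm ran}(\varepsilon)$ be the least worst-case expected work among algorithms whose expected error is at most $\varepsilon$ whenever Assumptions 2.1 and 2.2 hold. Define $\mathrm{comp}^{\rm det}$ in the same way for algorithms without internal randomness. Define $\mathrm{comp}^{\rm non}$ for algorithms that choose all points and costs in advance, possibly at random.

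Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\alpha,K,\rho,p,\beta,\sigma$.

By Markov's inequality, an evaluation at $x$ of cost $\eta^{-1/\beta}$ satisfies
$$\mathbb P(\text{wrong label}\mid\text{past})\lesssim\pi_\eta(x):=\min\{1,(\eta/|f(x)|)^p\}.\tag{2.1}$$
Summing over dyadic ranges of $|f|$ and using $p>1$ gives, for any measure $\nu$,
$$\int\pi_\eta\,d\nu\lesssim\eta\qquad\text{if }\ \nu(|f|\le a)\lesssim a\ \text{ for all }a\ge\eta.\tag{2.2}$$

### 2.1 Local Approximation

Let $U_\ell$ be the set of closed dyadic cells of side $h_\ell=2^{-\ell}$ in $D$. We ignore shared faces when defining functions cell by cell. Assumption 2.1 gives
$$\#\{Q\in U_\ell:\max_Q|f|\le a\}\le\rho a\,h_\ell^{-d}.\tag{2.3}$$
In particular, $O(h_\ell^{1-d})$ cells contain a zero of $f$.

**Definition 2.4.** For $Q\in U_\ell$ with centre $x_Q$, write the degree-$k$ Taylor polynomial of $f$ at $x_Q$ in the variable $(x-x_Q)/h_\ell$. Round its coefficients to multiples of $h_\ell^\alpha$ and call the result $P_Qf$. Then
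$$\max_Q|f-P_Qf|\le c_0h_\ell^\alpha$$
for a constant $c_0\ge1$. For $\mathcal A\subset U_\ell$, let $\tau(\mathcal A)$ be the number of dyadic cells, of any level, that contain a cell of $\mathcal A$. The *record* of $f$ on $\mathcal A$ is $(\mathcal A,(P_Qf)_{Q\in\mathcal A})$.

The next lemma is the coding argument of Kolmogorov and Tikhomirov [10], applied along a tree.

**Lemma 2.5.** At each level there are at most $e^{Cm}$ records with $f\in\mathcal F$ and $\tau(\mathcal A)\le m$.

*Proof.* The cells counted by $\tau(\mathcal A)$ form a tree, which is specified by $2^d$ bits per node. There are $O(1)$ possibilities for $P_Df$. If $Q'$ is a child of $Q\in U_j$, then $|P_{Q'}f-P_Qf|\lesssim h_j^\alpha$ on $Q'$. By equivalence of norms on polynomials, this leaves $O(1)$ possibilities for $P_{Q'}f$ given $P_Qf$. ∎

**Definition 2.6.** Let $s=\min\{\alpha,2\}$ and let $A$ be a large constant. For $Q\in U_\ell$, put $u=\max_Q|f|$, and let $Q^+$ be $Q$ enlarged by $8dh_\ell$ on every side. We call $Q$

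- *calm* if $\min_Q|f|\ge u/2$;
- *flat* if $u\le Ah_\ell^s$;
- *steep* if $Q^+$ contains grid vertices $v_\pm$ with $\pm f(v_\pm)\ge u$.

Write $\mathcal N_\ell(f)$ for the cells that are not calm and $\mathcal S_\ell(f)$ for the flat cells. Assumption 2.1 forces $u>0$, so a calm cell contains no zero.

**Lemma 2.7.** Let $f\in\mathcal F$.

1. Every cell with $Q^+\subset D$ is calm, flat or steep.
2. $\tau(\mathcal N_\ell(f))\lesssim h_\ell^{1-d}$.
3. If $\alpha>2$ and $d\ge3$, then $\tau(\mathcal S_\ell(f))\lesssim h_\ell^{2-d}$.

*Proof.* Write $h=h_\ell$. If $Q$ is not calm, then $f$ oscillates by more than $u/2$ on $Q$. Hence $|\partial_if|>u/(2dh)$ somewhere in $Q$, for some $i$. On $Q^+$ this derivative varies by at most $Ch^{s-1}$. If $A\ge4dC$ and $Q$ is not flat, it therefore has constant sign and modulus at least $u/(4dh)$ on $Q^+$. Moving from a vertex of $Q$ by $\pm8dh\,e_i$ changes $f$ by at least $2u$, once upwards and once downwards. This proves (1).

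On a cell that is not calm, $|f|\lesssim h$. Thus $|f|\lesssim h_j$ on its ancestor at level $j$, and by (2.3) there are $O(h_j^{1-d})$ such ancestors. Summing over $j\le\ell$ gives (2).

If $\alpha>2$, then $f$ differs on $Q$ by $O(h^2)$ from its affine approximation at $x_Q$. On a flat cell this forces $|\nabla f(x_Q)|\lesssim h$, so $|f|\lesssim h_j^2$ on the ancestor at level $j$. There are $O(h_j^{2-d})$ such ancestors, and summing gives (3). ∎

Steep cells show up as sign changes on the grid. Flat cells need not show up at all. However, by part (3) they have so few possible records that one fixed point set can test them all.

To make this precise, consider a *rule* $\mathcal A$ that assigns a family $\mathcal A(g)\subset U_L$ to each $g\in\mathcal F$. Given a cell-wise constant default labelling $y:D\to\{\pm1\}$, define
$$c_g=\operatorname{sgn}P_Qg\ \text{ on each }Q\in\mathcal A(g),\qquad c_g=y\ \text{ elsewhere}.$$
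We obtain the point set by the probabilistic argument used for $\varepsilon$-nets [8].

**Lemma 2.8.** Let $h=h_L$ and $\eta=h^\alpha$. Suppose that $\tau(\mathcal A(g))\le H$ for all $g\in\mathcal F$, where $H\ge L\ge1$. There is a set $X_{\mathcal A}$ with $m=\lceil CHh^d/\eta\rceil$ points in the interior of each cell whose normalised counting measure $\nu$ has the following properties.

1. For all $f,g\in\mathcal F$, all $y$ and all unions of cells $R$, the set $E=R\cap\{c_f\ne c_g\}$ satisfies $\mu(E)\le2\nu(E)+\eta$.
2. For all $f\in\mathcal F$ and $a\ge\eta$, we have $\nu\big(\{|f|\le a\}\cap\bigcup\mathcal A(f)\big)\lesssim a$.

*Proof.* Draw $m$ independent uniform points in each cell, so that there are $n=mh^{-d}$ in total. For fixed $E$, the count $n\nu(E)$ is a sum of independent Bernoulli variables with total mean $n\mu(E)$. Hence
$$\mathbb Ee^{-n\nu(E)}\le e^{-n\mu(E)/2},\qquad \mathbb Ee^{n\nu(E)}\le e^{2n\mu(E)}.$$
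With probability at least $1-2e^{-n\eta/2}$, we therefore have both $\mu(E)\le2\nu(E)+\eta$ and $\nu(E)\le2\mu(E)+\eta$.

Each set in (1) is determined by two records and by the restrictions of $y$ and $R$ to at most $2H$ cells. To these sets add
$$E_{f,i}=\bigcup_{Q\in\mathcal A(f)}\{x\in Q:|P_Qf(x)|\le(2^i+c_0)\eta\},\qquad 0\le i\le\lceil\alpha L\rceil .$$
By Lemma 2.5 there are $e^{O(H)}$ sets altogether. For large $C$, some draw satisfies both inequalities for all of them. Property (2) follows because $E_{f,i}$ contains $\{|f|\le2^i\eta\}\cap\bigcup\mathcal A(f)$ and has volume $O(2^i\eta)$. ∎

### 2.2 The Adaptive Algorithms

Fix a final level $L$, and put $h=h_L$ and $\eta=h^\alpha$. For a union of cells $R$, the procedure $\mathrm{Fit}(R,\mathcal A)$ evaluates at the points of $X_{\mathcal A}\cap R$. Among the finitely many labellings $c_g$, it returns one that disagrees with the fewest labels. Following Lemma 2.7, we take $H\asymp h^{1-d}$ for the rule $\mathcal N_L$ and $H\asymp h^{2-d}$ for the rule $\mathcal S_L$.

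> **Algorithm 1 (deterministic).** Every evaluation has cost $\eta^{-1/\beta}$.
>
> 1. Evaluate at all vertices of $U_L$. On each cell, let $y$ be the label of its lowest vertex.
> 2. Flag $Q$ if $Q^+\not\subset D$ or if both labels occur in $Q^+$. Let $R$ be the union of the flagged cells.
> 3. On $R$, return $\mathrm{Fit}(R,\mathcal N_L)$.
> 4. On $D\setminus R$, return $y$ if $\alpha\le2$, and $\mathrm{Fit}(D\setminus R,\mathcal S_L)$ if $\alpha>2$.

If $d=2$ and $\alpha>2$, we run and analyse Algorithm 1 with $\alpha$ replaced by $2$ and $K$ enlarged. This leaves the claimed exponent $\gamma=1$ unchanged.

The randomised algorithm uses *brackets*, which are functions $B:D\to\{-1,0,1\}$. The *gap* of $B$ is the set $\{B=0\}$, and $B$ is *valid* for $f$ if $B=\chi_f$ outside its gap. For $Q\in U_\ell$, let $B_Q^f$ equal $\operatorname{sgn}P_Qf$ where $|P_Qf|>c_0h_\ell^\alpha$, and $0$ on the rest of $Q$. It is valid for $f$ on $Q$, and its gap lies in $\{|f|\le2c_0h_\ell^\alpha\}$.

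At level $\ell$ we use a finite list $\mathcal B_\ell$ of brackets of two kinds, each with a penalty $\Lambda$.

- *Plain brackets.* For $f\in\mathcal F$, take $B_Q^f$ on $Q\in\mathcal N_\ell(f)$ and $\chi_f$ elsewhere. The penalty is $Ch_\ell^{1-d}$.
- *Corrected brackets*, included only when a reference function $g\in\mathcal F$ is supplied. Put
$$D_{g,\ell}=\{x\in D:|g(x)|>h_\ell^\alpha,\ \operatorname{dist}(x,\partial D)>h_\ell^\alpha\}.$$
For $f\in\mathcal F$ and $\mathcal A\subset U_\ell$, take $B_Q^f$ on $Q\in\mathcal A$ and $\chi_g\mathbf 1_{D_{g,\ell}}$ elsewhere. The penalty is $C(1+\tau(\mathcal A))$.

Every gap has volume $O(h_\ell^\alpha)$. The calm cells of $f$ merge into at most $1+2^d\tau(\mathcal N_\ell(f))$ dyadic cubes, each carrying one sign. Thus there are $\exp(O(h_\ell^{1-d}))$ plain brackets. By Lemma 2.5 we can choose $C$ so that
$$\sum_{B\in\mathcal B_\ell}e^{-\Lambda(B)}\le1.\tag{2.4}$$

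Set $\kappa=\min\{1,|\alpha-d+1|\}$ if $\alpha\ne d-1$, and $\kappa=1/(4\alpha d+2)$ otherwise. Define
$$N=\eta^{-\max\{1,(d-1)/\alpha\}},\qquad w_\ell=2^{-\kappa\min\{\ell,L-\ell\}}.$$
For each fixed $c>0$, the sum $\sum_{\ell=1}^Lw_\ell^c$ is bounded uniformly in $L$.

> **Algorithm 2 (randomised).** Set $G_0=D$. For $\ell=1,\dots,L$, while $\mu(G_{\ell-1})>0$:
>
> 1. Draw $n_\ell=\lceil Nw_\ell^{1/2}\rceil$ independent uniform points in $G_{\ell-1}$. Evaluate each at cost $M_\ell=\eta^{-1/\beta}w_\ell^{-1/4}$.
> 2. Choose $B_\ell\in\mathcal B_\ell$ minimising $V(B)+\Lambda(B)$, where $V(B)$ counts the points at which $B$ is opposite to the label.
> 3. Set $\hat\chi=B_\ell$ on $G_{\ell-1}\cap\{B_\ell\ne0\}$, and $G_\ell=G_{\ell-1}\cap\{B_\ell=0\}$.
>
> Set $\hat\chi=1$ on the remaining set.

Algorithm 2 combines familiar ideas: sampling only where a partial classifier abstains [18, 9], penalising by code length [2], and multilevel allocation of work [7]. The corrected brackets are specific to our problem and are needed only in Section 3.3.

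## 3 Complexity Analysis

We bound the work in Section 3.1 and the error in Sections 3.2 and 3.3. Section 3.4 shows that the resulting rates cannot be improved.

### 3.1 Work Analysis

**Lemma 3.1.** The expected work of Algorithm 1 is $O\big(\eta^{-1/\beta}(h^{-d}+h^{2-d}/\eta)\big)$.

*Proof.* Step 1 uses $O(h^{-d})$ points. There are $O(h^{1-d})$ cells with $Q^+\not\subset D$. By (2.3), there are also $O(h^{1-d})$ cells with $\max_{Q^+}|f|>2\min_{Q^+}|f|$, since $|f|\lesssim h$ on them.

Any other cell is flagged only if one of the $O(1)$ labels in $Q^+$ is wrong, which has probability $O(\min_Q\pi_\eta)$. By (2.2) these probabilities sum to $O(\eta h^{-d})=O(h^{1-d})$.

Step 3 uses $O(h/\eta)$ points per flagged cell, hence $O(h^{2-d}/\eta)$ points in expectation. When $\alpha>2$, Step 4 uses $O(h^2/\eta)$ points in each of at most $h^{-d}$ cells. ∎

**Lemma 3.2.** The work of Algorithm 2 is $O(N\eta^{-1/\beta})$.

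*Proof.* Since $N\ge2^L$, we have $n_\ell\le2Nw_\ell^{1/2}$. Therefore $\sum_\ell n_\ell M_\ell\le2N\eta^{-1/\beta}\sum_\ell w_\ell^{1/4}$. ∎

### 3.2 Error Analysis

**Lemma 3.3.** Suppose that $R$ and $y$ are determined by earlier evaluations, and let $\hat c=\mathrm{Fit}(R,\mathcal A)$. Let $W$ be the union of those cells of $R$ outside $\mathcal A(f)$ that either are not calm or are calm with $y\ne\chi_f$. Then
$$\mathbb E\mu(R\cap\{\hat c\ne\chi_f\})\lesssim\eta+\mathbb E\mu(W).$$

*Proof.* On $R\setminus W$, the labelling $c_f$ can differ from $\chi_f$ only within $\{|f|\le c_0\eta\}\cap\bigcup\mathcal A(f)$. Also $\nu(W)=\mu(W)$. By Lemma 2.8(2), the set $R\cap\{c_f\ne\chi_f\}$ therefore has measure at most $\mu(W)+C\eta$ under both $\mu$ and $\nu$.

Let $\Gamma$ be the union of the calm cells and the cells of $\mathcal A(f)$, so that $R\setminus W\subset\Gamma$. A calm cell that meets $\{|f|\le a\}$ lies in $\{|f|\le2a\}$. Hence $\nu(\Gamma\cap\{|f|\le a\})\lesssim a$ for $a\ge\eta$. By (2.1) and (2.2), the wrongly labelled points have expected $\nu$-measure at most $\mathbb E\mu(W)+C\eta$.

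Write $Y$ for the labels. The minimality of $\hat c$ gives
$$\nu(R\cap\{\hat c\ne c_f\})\le2\nu(R\cap\{c_f\ne Y\}),$$
and the right side has expectation $O(\eta+\mathbb E\mu(W))$. Lemma 2.8(1) transfers this bound to $\mu$. ∎

**Proposition 3.4.** Algorithm 1 has expected error $O(\eta)$.

*Proof.* Let $W_0$ be the union of the calm cells with $y\ne\chi_f$ and the unflagged steep cells. A cell $Q$ belongs to $W_0$ only if the label is wrong at one of at most three specified vertices, each with $|f|\ge\frac12\max_Q|f|$. This has probability $O(\min_Q\pi_\eta)$, so $\mathbb E\mu(W_0)\lesssim\eta$.

In Step 3, $W\subset W_0$ by the definition of $\mathcal N_L$. In Step 4 with $\alpha>2$, $W\subset W_0$ by Lemma 2.7(1). Lemma 3.3 covers both cases. If $\alpha\le2$, Lemma 2.7(1) shows that $y$ is correct on $D\setminus R$ outside $W_0$ and the flat cells. The flat cells then have total volume at most $\rho A\eta$. ∎

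For Algorithm 2, let $\Lambda_\ell(f)$ be the least penalty of a bracket in $\mathcal B_\ell$ that is valid for $f$.

**Lemma 3.5.** With a fixed reference function, or with none, Algorithm 2 satisfies
$$\mathbb E\mu(\hat\chi\ne\chi_f)\lesssim\eta+\frac1N\sum_{\ell=1}^Lw_\ell^{-1/2}h_\ell^\alpha\Lambda_\ell(f).$$

*Proof.* Condition on the levels before $\ell$, and write $G=G_{\ell-1}$ and $n=n_\ell$. Put
$$q(B)=\mu(G\cap\{B=-\chi_f\})/\mu(G),$$
and let $V_0(B)$ count the sample points at which $B=-\chi_f$. Then $\mathbb Ee^{-V_0(B)}\le e^{-nq(B)/2}$. By (2.4),
$$\mathbb E\sum_{B\in\mathcal B_\ell}\exp\big(nq(B)/2-V_0(B)-\Lambda(B)\big)\le1.$$
Keep only the term $B=B_\ell$ and apply Jensen's inequality. If $F$ is the number of wrong labels, we obtain
$$\frac n2\,\mathbb Eq(B_\ell)\le\mathbb E[V_0(B_\ell)+\Lambda(B_\ell)]\le\Lambda_\ell(f)+2\mathbb EF.$$
The second inequality uses $|V-V_0|\le F$, the minimality of $B_\ell$, and the fact that $V_0=0$ for a valid bracket.

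By (2.1) and (2.2), $\mathbb EF\lesssim nM_\ell^{-\beta}/\mu(G)$. Since $\mu(G)\lesssim h_\ell^\alpha$, the expected volume mislabelled at level $\ell$ is
$$\mu(G)\,\mathbb Eq(B_\ell)\lesssim h_\ell^\alpha\Lambda_\ell(f)/n_\ell+\eta w_\ell^{\beta/4},$$
where the last term is absent for exact signs. Sum over $\ell$ and add the volume $O(\eta)$ of the remaining set. ∎

**Corollary 3.6.** If $\alpha\ne d-1$, Algorithm 2 without a reference function has expected error $O(\eta)$.

*Proof.* The plain bracket of $f$ gives $h_\ell^\alpha\Lambda_\ell(f)\lesssim h_\ell^{\alpha+1-d}\le\eta Nw_\ell$. ∎

### 3.3 Selection of the Reference Function

In this subsection $\alpha=d-1$, so that $\alpha\ge2$. With plain brackets all levels now contribute equally, and logarithmic factors appear. We remove them by showing that two failure regions which are close in volume share most of a bracket. The first step is that a thin set cut out by smooth functions meets few cells.

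**Lemma 3.7.** Let $I\subset\mathbb R^{d-1}$ be a cube of integer side $O(1)$. Let $u$ be the minimum of $O(1)$ functions $u_i$ with $\|u_i\|_{C^\alpha(I)}\lesssim1$. Let $r_1\le r_2\le1$ be powers of two, and let $0<\theta\le r_2^\alpha$. The number of grid cells of side $r_1$ in $I$ that meet $\{u\ge\theta\}$ is at most
$$Cr_1^{1-d}\left(\frac{r_1}{r_2}+\Big(\frac{r_2^\alpha}{\theta}\Big)^{d-1}\operatorname{vol}\{u\ge\theta/2\}\right).$$

*Proof.* On each cell of side $r_2$, the function $u_i$ is within $\lambda=Cr_2^\alpha\ge\theta$ of a Taylor polynomial $T_i$. Call a cell of side $r_1$ *mixed* if some $|u_i|$ takes on it both a value at most $\lambda$ and a value at least $5\lambda$. Such a cell meets the zero set of the non-zero polynomial $T_i^2-9\lambda^2$.

We use Wongkew's theorem [17]. For a non-zero polynomial of bounded degree on $\mathbb R^n$ and $r\lesssim r_2$, the $r$-neighbourhood of its zeros in a ball of radius $O(r_2)$ has volume $O(r\,r_2^{n-1})$. It follows that the proportion of mixed cells is $O(r_1/r_2)$.

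Now take a cell that is not mixed and contains a point $\xi$ with $u(\xi)\ge\theta$. For each $i$, either $u_i>\lambda$ throughout the cell or $|u_i|<5\lambda$ throughout it. In the second case $|T_i|\le6\lambda$ on the cell, so $|\nabla T_i|\lesssim\lambda/r_1$ there. Since $|\nabla(u_i-T_i)|\lesssim r_2^{\alpha-1}$, we also have $|\nabla u_i|\lesssim\lambda/r_1$.

Hence $u\ge\theta/2$ on the part of the cell within distance $cr_1\theta/\lambda$ of $\xi$. This part has volume $\gtrsim(r_1\theta/\lambda)^{d-1}$, which gives the second term. ∎

**Proposition 3.8.** Let $f\in\mathcal F$, let $g\in\mathcal F$ be the reference function, and let $t=\mu(\chi_f\ne\chi_g)$. Then
$$\Lambda_\ell(f)\lesssim h_\ell^{1-d}\big(h_\ell^\kappa+(t/h_\ell^\alpha)^\kappa\big).$$

*Proof.* Put $r=h_\ell$ and $\delta=r^\alpha$. If $t>\delta$ the plain bracket suffices, so assume $t\le\delta$. Let $\mathcal E\subset U_\ell$ consist of the cells that meet $D_{g,\ell}\cap\{\chi_f\ne\chi_g\}$. Correcting on $\mathcal E$ gives a valid bracket, so it is enough to bound $\tau(\mathcal E)$. We first show that, for every power of two $b\in[\sqrt r,1]$,
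$$\#\mathcal E\lesssim r^{1-d}\big(b+b^{-2\alpha d}\,t/\delta\big).\tag{3.1}$$

A cell of $\mathcal E$ with no zero of $f$ or $g$ lies entirely in $\{\chi_f\ne\chi_g\}$. There are at most $tr^{-d}\le r^{1-d}t/\delta$ such cells. The other cells lie in the $O(b^{1-d})$ dyadic cubes of side $b$ that contain a zero of $f$ or $g$. We call these cubes *blocks*.

For a block $Z$ with centre $x_Z$, let $Z^*$ be the intersection of $D$ with the concentric cube of side $3b$. Suppose that $\varphi\in\{f,g\}$ has a zero in $Z^*$. Call $\varphi$ *regular* at $Z$ if $|\nabla\varphi(x_Z)|\ge A_1b$, and *singular* otherwise. The constant $A_1$ is chosen below.

*Graphs at a block.* Extend $f$ and $g$ to $\mathbb R^d$ with $C^\alpha$ norms $O(1)$, by Whitney's extension theorem [16, Ch. VI]. Choose a unit vector $v$ with $|v\cdot n|\ge c$ whenever $n$ is a coordinate vector or the normalised gradient at $x_Z$ of a regular function. There are at most $d+2$ such vectors, so we can take $c=c(d)>0$. Use coordinates
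$$x=x_Z+b(\xi+zv),\qquad\xi\in v^\perp,\ z\in\mathbb R,$$
and let $I\subset v^\perp$ be a cube of integer side $O(1)$ containing the projection of $Z^*$.

For regular $\varphi$, put $\Phi(\xi,z)=\varphi(x)/(b|\nabla\varphi(x_Z)|)$. Then $|\nabla\Phi(0)|=1$, $|\partial_z\Phi(0)|\ge c$, and $\Phi$ has a zero at bounded distance from the origin. Since $\alpha\ge2$, the Lipschitz constant of $\nabla\Phi$ and all higher-order terms of the $C^\alpha$ norm are $O(1/A_1)$.

Choose a large constant $C_1$, and then choose $A_1$ large. On $I\times[-C_1,C_1]$, which contains $Z^*$, we then have $|\nabla\Phi|\le2$ and $|\partial_z\Phi|\ge c/2$, and $\Phi$ changes sign on every vertical segment. By the implicit function theorem, its zero set there is a graph over $I$ with $C^\alpha$ norm $O(1)$. In particular, it meets $O((b/r)^{d-1})$ cells of $U_\ell$ in $Z$.

*Blocks with a singular function.* If $\varphi$ is singular at $Z$, then $|\nabla\varphi|\lesssim b$ and $|\varphi|\lesssim b^2$ on $Z^*$. By (2.3) there are $O(b^{2-d})$ such blocks. On any of their cells that contains a zero of $\varphi$ we have $|\varphi|\lesssim br$, so there are $O(br^{1-d})$ such cells in total. The zeros of a regular function in these blocks add $O(b^{2-d}(b/r)^{d-1})=O(br^{1-d})$ cells.

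*The remaining blocks.* Fix $\omega=\pm1$ such that
$$E=Z^*\cap\{\chi_g=\omega,\ \chi_f=-\omega\}$$
is non-empty. A function with no zero in $Z^*$ then places no constraint on $E$. Each regular function, and each face of $Z^*$, confines $E$ to one side of a graph over $I$ with bounded $C^\alpha$ norm. Denote the lower graphs by $\zeta_i^-$ and the upper graphs by $\zeta_j^+$. The section of $E$ above $\xi$ has length $\max\{u(\xi),0\}$, where
$$u=\min_{i,j}(\zeta_j^+-\zeta_i^-).$$

Let $x\in Z\cap E\cap D_{g,\ell}$. For a small constant $c_1\le1$, the ball of radius $c_1\delta$ about $x$ lies in $Z^*$, and $g$ keeps its sign on it. Moreover $\chi_f$ stays constant along one of the directions $\pm v$ from $x$, because $f$ is monotone along $v$ or has no zero in $Z^*$. Hence $u\ge\theta:=c_1\delta/b$ at the projection of $x$.

By Fubini's theorem,
$$\operatorname{vol}\{u\ge\theta/2\}\le2b^{-d}\mu(E)/\theta\lesssim b^{1-d}\mu(E)/\delta.$$
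Apply Lemma 3.7 with $r_1=r/b$ and $r_2=r/b^2$, noting that $1\le r_2^\alpha/\theta\lesssim b^{-2\alpha}$. The projections of all such points $x$ lie in
$$O\Big(b\,(b/r)^{d-1}+r^{1-d}b^{-2\alpha d}\mu(E)/\delta\Big)$$
cells of $I$. The zero sets of $f$ and $g$ in $Z$ lie on Lipschitz graphs. The column above each of these cells therefore meets only $O(1)$ cells of $U_\ell$ in $Z$ that contain a zero. Summing over $\omega$ and over the $O(b^{1-d})$ blocks, and using $\sum\mu(E)\le3^dt$, proves (3.1).

*Counting ancestors.* Choose $b\asymp\max\{\sqrt r,(t/\delta)^{2\kappa}\}$. Then (3.1) gives $\#\mathcal E\lesssim br^{1-d}$. An ancestor at level $j$ either contains a zero of $f$ or $g$, or lies in $\{\chi_f\ne\chi_g\}$. Since $t\le h_j$, there are $O(h_j^{1-d})$ of them. Bounding a minimum by a geometric mean, we obtain
$$\tau(\mathcal E)\lesssim\sum_{j\le\ell}\min\{br^{1-d},h_j^{1-d}\}\lesssim b^{1/2}r^{1-d}\lesssim r^{1-d}\big(r^\kappa+(t/\delta)^\kappa\big).\qquad∎$$

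**Corollary 3.9.** If $\alpha=d-1$, expected error $O(\eta)$ can be attained with work $O(\eta^{-1-1/\beta})$.

*Proof.* Run Algorithm 2 with final levels $j=1,\dots,L$ in turn, the first time without a reference function. Let $\hat\chi_j$ be the output of run $j$.

For each plain bracket of level $j$, fix one function in $\mathcal F$ that generates it. Among these finitely many functions, choose the reference $g$ for run $j+1$ to minimise $\mu(\chi_g\ne\hat\chi_j)$. One of the candidates shares its bracket with $f$, so
$$t=\mu(\chi_f\ne\chi_g)\le2\mu(\hat\chi_j\ne\chi_f)+Ch_j^\alpha.$$
With the weights of run $j+1$, Proposition 3.8 gives
$$h_\ell^\alpha\Lambda_\ell(f)\lesssim w_\ell\big(1+(t/h_{j+1}^\alpha)^\kappa\big).$$
Put $e_j=h_j^{-\alpha}\,\mathbb E\mu(\hat\chi_j\ne\chi_f)$. Lemma 3.5 and Jensen's inequality yield $e_{j+1}\le C(1+e_j^\kappa)$. Since $\kappa<1$ and $e_1\le2^\alpha$, the sequence is bounded. By Lemma 3.2, the work of the runs forms a geometric series dominated by the last run. ∎

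### 3.4 Lower Bounds

Assume that $K$ and $\rho$ exceed a constant depending on $d$ and $\alpha$, and that $\varepsilon$ is small. Consider an algorithm with worst-case expected error at most $\varepsilon$. Choose $h=h_L$ so that $\eta=h^\alpha\in[C_*\varepsilon,2^\alpha C_*\varepsilon)$, where $C_*$ is a large constant.

Each test function $f$ below comes with a *decoy* $f^\circ$ satisfying $\|f-f^\circ\|_\infty\le2\eta$. An evaluation returns the sign of $f^\circ$ if $\sigma M^{-\beta}\ge2\eta$. Otherwise it returns the sign of $f$, and we call it *expensive*. This scheme satisfies Assumption 2.2 for every $p$. Each expensive evaluation costs $\gtrsim\eta^{-1/\beta}$, so it suffices to count them.

In each dimension $n\ge1$, fix a smooth bump $\psi$ with values in $[0,1]$ and support in $(0,1)^n$. We require that $\psi=1$ on a ball and that $1/2$ is a regular value. Let $\psi_J$ be its rescaling to a cell $J$ of side $h$. Any sum $\eta\sum_J\psi_J$ over distinct cells has $C^\alpha$ norm $O(1)$. For $n=0$ there is a single cell, with $\psi_J=1$.

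The first construction is the standard one for graphs [12, 3, 13].

**Lemma 3.10.** The worst-case expected number of expensive evaluations is $\gtrsim h^{1-d}$. For a non-adaptive algorithm it is $\gtrsim h^{1-d}/\eta$.

*Proof.* Fix $z\in\eta\mathbb Z\cap[0,1/2]$. With independent fair bits $\omega_J\in\{0,1\}$, take
$$f=x_d-z-\eta\sum_J\omega_J\psi_J(x_1,\dots,x_{d-1}),\qquad f^\circ=x_d-z.$$
Then $\mu(|f|\le a)\le2a$. The bit $\omega_J$ affects only the expensive evaluations above $J$ in the slab $z<x_d\le z+\eta$.

Suppose that the slab receives at most $h^{1-d}/2$ expensive evaluations on average. Then on average half of the bits are untouched, and these remain fair given the observations. The expected error is at least $\frac14\eta\int\psi>\varepsilon$, a contradiction. A non-adaptive algorithm must meet the same requirement in each of $\gtrsim1/\eta$ disjoint slabs. ∎

The same argument gives the first bound even when values are returned. The next two constructions use the absence of magnitudes. Both compare a test function with the constant $1\in\mathcal F$, for which all labels are $+1$ and $\mathbb E\mu(\hat\chi=-1)\le\varepsilon$. Let $n$ be the number of expensive evaluations in this *null run*.

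**Lemma 3.11.** Every algorithm has $\mathbb En\gtrsim1/\eta$. A deterministic algorithm has $n\gtrsim h^{2-d}/\eta$.

*Proof.* Write $x=(x',x'')\in[0,1]^2\times[0,1]^{d-2}$. Place $N_0\asymp1/\eta$ disjoint closed discs of radius $\sqrt\eta$ in $[0,1]^2$. For a centre $z$ and a family $\mathcal J$ of cells in $[0,1]^{d-2}$, take
$$f=|x'-z|^2+\eta-2\eta\sum_{J\in\mathcal J}\psi_J(x''),\qquad f^\circ=f+2\eta>0.$$
For fixed $x''$, the set $\{|f|\le a\}$ lies in a disc or annulus of area at most $2\pi a$. Thus $f\in\mathcal F$. The region $\{f\le0\}$ lies in the tube $|x'-z|\le\sqrt\eta$. It has volume $v_0h^{d-2}\#\mathcal J$, where $v_0\asymp\eta$, and $v_0>4\varepsilon$ for large $C_*$.

First let $\mathcal J$ contain all cells, and choose $z$ uniformly. With the same internal randomness, the run on $f$ equals the null run unless an expensive point of the null run lies in the tube. This has probability at most $\mathbb En/N_0$. Hence
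$$\varepsilon\ge v_0(1-\mathbb En/N_0)-\varepsilon,$$
which gives $\mathbb En\ge N_0/2$.

Now let the algorithm be deterministic, and suppose that $n\le N_0h^{2-d}/2$. Some tube contains at most $h^{2-d}/2$ expensive points. Let $\mathcal J$ consist of the cells whose interiors contain none of their $x''$-coordinates. Then $f>0$ at every expensive point, so the run on $f$ is the null run. Its error is at least $v_0/2-\varepsilon>\varepsilon$, a contradiction. ∎

**Lemma 3.12.** If $\alpha<2$, a deterministic algorithm has $n>h^{-d}/2$.

*Proof.* Index the cells of $U_L$ by the binary digits of their lowest vertices, and let
$$\mathcal D=\{1\le j\le L:\lfloor(\alpha-1)j\rfloor>\lfloor(\alpha-1)(j-1)\rfloor\}.$$
Call two cells equivalent if their first coordinates agree and their second coordinates agree in the digit positions $\mathcal D$. Each class has $2^{(d-1)j-\lfloor(\alpha-1)j\rfloor}\asymp h_j^{\alpha-d}$ ancestors at level $j$. Its union $\Gamma$ therefore satisfies
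$$\mu(\Gamma)\asymp\eta,\qquad\mu\{x\in D:\operatorname{dist}(x,\Gamma)\le r\}\lesssim r^\alpha\quad(r\ge h).\tag{3.2}$$
Call a cell *free* if its interior contains no expensive point of the null run. If $n\le h^{-d}/2$, we can choose a class in which at least half of the cells are free.

Let $\Delta$ be the regularised distance to $\Gamma$ [16, Ch. VI, Theorem 2]. It is comparable to $\operatorname{dist}(\cdot,\Gamma)$ and smooth off $\Gamma$. Its derivatives of order $j$ are $O(\Delta^{1-j})$, with constants independent of $\Gamma$.

The gradient of $\Delta^\alpha$ is thus $O(\Delta^{\alpha-1})$ and its Hessian is $O(\Delta^{\alpha-2})$. To compare the gradients at $x$ and $\tilde x$, use the first bound if $|x-\tilde x|\ge\operatorname{dist}(x,\Gamma)/2$ and the second otherwise. This shows that $\|\Delta^\alpha\|_{C^\alpha(D)}\lesssim1$. Take
$$f=\eta+\Delta^\alpha-2\eta\sum_{Q\subset\Gamma\text{ free}}\psi_Q,\qquad f^\circ=f+2\eta>0.$$

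For $a\ge\eta/2$, the set $\{|f|\le a\}$ lies in $\{\Delta^\alpha\le a\}$, which has volume $O(a)$ by (3.2). For $a<\eta/2$, it consists of the sets $\{|1-2\psi_Q|\le a/\eta\}$ in the free cells of $\Gamma$. Since $1/2$ is a regular value of $\psi$, these have total volume $O(\mu(\Gamma)a/\eta)=O(a)$. Hence $f\in\mathcal F$.

The run on $f$ is the null run, yet $\mu(f\le0)\gtrsim\eta$. For large $C_*$ the error exceeds $\varepsilon$, a contradiction. ∎

### 3.5 Cost-Complexity

**Theorem 3.13.** Let $d\ge2$ and $\alpha>1$. Let Assumptions 2.1 and 2.2 hold, with $K$ and $\rho$ larger than a constant depending on $d$ and $\alpha$. Then, as $\varepsilon\to0$,
$$\begin{aligned}
\mathrm{comp}^{\rm det}(\varepsilon)&\asymp\varepsilon^{-1/\beta-\max\{d/\alpha,\ 1+(d-2)/\alpha\}},\\
\mathrm{comp}^{\rm ran}(\varepsilon)&\asymp\varepsilon^{-1/\beta-\max\{1,\ (d-1)/\alpha\}},\\
\mathrm{comp}^{\rm non}(\varepsilon)&\asymp\varepsilon^{-1/\beta-1-(d-1)/\alpha}.
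\end{aligned}$$
The upper bounds hold for all $K$ and $\rho$.

*Proof.* For the upper bounds, choose $L$ so that $\eta$ is comparable to a sufficiently small multiple of $\varepsilon$. The deterministic bound follows from Lemma 3.1 and Proposition 3.4. The randomised bound follows from Lemma 3.2 and Corollaries 3.6 and 3.9.

For the non-adaptive bound, obtain $y$ from the grid vertices and return $\mathrm{Fit}(D,\mathcal N_L)$. This uses $O(h^{1-d}/\eta)$ points, all fixed in advance. The calm cells with $y\ne\chi_f$ have expected volume $O(\eta)$, as in Proposition 3.4, so Lemma 3.3 gives expected error $O(\eta)$.

The lower bounds follow from Lemmas 3.10–3.12. Note that $d/\alpha>1+(d-2)/\alpha$ exactly when $\alpha<2$. ∎

## 4 Conclusion

Once magnitudes are withheld, every deterministic method loses the whole saving obtained in [5], and it loses more when $\alpha>2$. Randomisation restores the saving exactly when $\alpha\le d-1$. For the parameters $\alpha=2$ and $\beta=1/2$ used in the experiments of [5], the worst-case costs are as follows.

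| | values [5] | signs, randomised | signs, deterministic | signs, non-adaptive |
|---|---|---|---|---|
| $d=2$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | $\varepsilon^{-7/2}$ |
| $d=3$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | $\varepsilon^{-7/2}$ | $\varepsilon^{-4}$ |

As in [5], only evaluations are charged. Our algorithms use the parameters of the class and search finite lists exhaustively, and the point set of Lemma 2.8 is not explicit. Efficient implementations remain to be found. For inexact evaluations, the lower bounds use biased errors, which Assumption 2.2 permits. They do not cover noise with a known distribution, for which repeated signs can reveal magnitudes.
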